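\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Zb}{\overline Z}
\newcommand{\BR}{\operatorname{BR}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Minimax Regret Rate\\
for Incentive Design under Bounded Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a repeated quadratic game in which a leader estimates the type of a follower who may distort his actions, subject to a budget $C_T$. G\"u\c{c}l\"u, Bose, and Ba\c{s}ar proved that the minimax regret over $T$ rounds has order $\max\{\log T,\min\{C_T,T\}\}$. We give a short, self-contained proof of their result. The logarithmic lower bound, originally derived from Fano's inequality, follows from one Gaussian integral and one application of Jensen's inequality. Their imitation argument for the budget term reduces to the triangle inequality and a difference of two squares. The matching upper bound is a telescoping sum. The policy classes and quantifiers are unchanged, the rationality tolerance is at least as large as the original one, and all bounds hold for every $T\ge2$.
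\end{abstract}

\section{Introduction}

In incentive design, a leader announces how her action will depend on that of a follower, so that his self-interest produces the outcome she wants. Affine rules often suffice when she knows his cost; see \citet{basar1984}. When the cost involves a private type, she must estimate the type from his behavior, and a forward-looking follower then has a reason to mislead her. Learning against such agents is studied in \citet{amin2013} and \citet{haghtalab2022}.

\citet{gbb2026} quantified this effect in a quadratic Gaussian game. If the follower is approximately rational and his expected squared deviations from myopic play are limited by a budget $C_T$, the leader's minimax regret has order $\max\{\log T,\min\{C_T,T\}\}$. Theirs is the only earlier proof we know of, and most of it concerns the lower bound. For the term $\min\{C_T,T\}$, they let one type imitate another, expand the two costs, and estimate the resulting terms one by one. For the term $\log T$, the obstacle is that manipulation depends on the type and can therefore signal it. They place a prior on a grid of about $T^{1/4}$ types, build a detector, and distinguish two cases according to its error probability. One case uses Markov's inequality. The other uses Fano's inequality, data processing, and the chain rule for mutual information.

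Our main simplification is to dispense with the reduction to testing. We integrate the exponential of minus the cumulative squared estimation error over the type. This is a Gaussian integral of size $O(T^{-1/2})$, and Jensen's inequality converts it directly into a regret bound of order $\log T$. No grid, detector, case distinction, or mutual information is needed. For the budget term we keep the imitating policy, but treat the follower's tracking cost as a squared distance, so that no cross terms have to be estimated.

The ingredients have precedents. The imitating policy, the Gaussian reference law in our logarithmic bound, and the learning policy in the upper bound are all due to \citet{gbb2026}. The principle that accuracy $T^{-1/2}$ costs $\frac12\log T$ in log-likelihood goes back to \citet{rissanen1984}. Our Jensen step is the elementary half of the Donsker--Varadhan formula; see \citet{zhang2006} and \citet{esposito2023} for estimation lower bounds based on such changes of measure. Choosing a hard instance by running the learner on data from a reference law is also the idea behind the interactive Fano method of \citet{chen2024}. Finally, where the original upper bound invokes Hardy's inequality, we telescope, in the manner of the proof of that inequality by \citet{elliott1926}. None of these results is assumed below.

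\paragraph*{Paper Organization and Our Contributions:}
Sections~\ref{sec:model} and~\ref{sec:dynamic} recall the game. Section~\ref{sec:performance} states the lower and upper bounds and explains the shorter arguments, which are our contribution. Section~\ref{sec:tolerance} shows that the constant in the rationality hypothesis cannot be arbitrary. The appendix contains complete proofs.

\section{The Interaction Model}\label{sec:model}

We use the model of \citet{gbb2026}. The follower has a private type $\zeta\in\mathcal Z=[-\Zb,\Zb]$, where $\Zb>0$. When the leader plays $u\in\R$ and the follower plays $v\in\R$, they pay
\[
c_L(u,v;\zeta)=(\zeta-u-v)^2+2u^2+\beta v^2,
\qquad
c_F(u,v;\zeta)=(\zeta-u-v)^2+v^2 .
\]
Here $\beta>0$ and $d:=\beta^2+2\beta-2\ne0$. The first-order conditions $\zeta-u-v=2u=\beta v$ show that $c_L$ attains its minimum $c_L^\star(\zeta)$ at
\[
(u^\star,v^\star)=\frac{\zeta}{3\beta+2}\,(\beta,2).
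\]
Introduce the constants
\[
a:=\frac{1-\beta}{\beta},\quad
k:=\frac{d}{\beta(3\beta+2)},\quad
A:=\frac{\beta}{\beta^2+1},\quad
B:=-Ak,\quad
D:=\frac{\beta^2+1}{\beta^2},\quad
q:=\frac{k^2}{D}.
\]
We have $0<A\le\frac12$ and $k\neq0$. Also $k\ne1$, because $\beta(3\beta+2)-d=2(\beta^2+1)$.

A leader whose estimate of the type is $z$ uses the rule $u=av+kz$. Write the follower's action as $v=A\zeta+Bz+m$. Completing a square (Appendix~\ref{app:follower}) gives
\begin{equation}\label{eq:stage}
c_F(av+kz,v;\zeta)=Dm^2+q\,(z-\zeta/k)^2 .
\end{equation}
Thus $m=0$ is his myopic best response, and $m$ is called the \emph{manipulation}. He would like the leader's estimate to be $\zeta/k$, which differs from his true type unless $\zeta=0$.

\section{Dynamic Interaction with Bounded Manipulation}\label{sec:dynamic}

The game lasts $T\ge2$ rounds. In round $t$, the leader reveals an estimate $z_t$ and the follower picks $m_t$. His action, her observation, and her action are then
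\[
v_t=A\zeta+Bz_t+m_t,\qquad
Y_t=v_t+\sigma_v\varepsilon_t,\qquad
\widetilde u_t=aY_t+kz_t,
\]
where $\sigma_v>0$ and the $\varepsilon_t$ are independent standard Gaussians. A leader policy $\pi\in\mathcal S^\pi$ and a follower policy $\mu$ consist of arbitrary measurable maps
\[
z_t=\pi_t(Y_{1:t-1},z_{1:t-1})\in\mathcal Z,
\qquad
m_t=\mu_t(\zeta,z_{1:t},v_{1:t-1})\in\R .
\]
Once $(\zeta,\pi,\mu)$ is fixed, every trajectory is a function of the noise, and $\varepsilon_t$ is independent of everything determined before $Y_t$. Let $e_t:=z_t-\zeta$ be the estimation error. We measure random sequences in the root-mean-square norm
\[
\|x\|:=\Bigl(\frac1T\,\E\sum_{t=1}^Tx_t^2\Bigr)^{1/2},
\]
and identify a real number $s$ with the constant sequence, whose norm is $|s|$.

Given a budget $C_T\ge0$, the policy $\mu$ is \emph{feasible} for $(\zeta,\pi)$ if $DT\|m\|^2\le C_T$. Its cost to the follower is
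\begin{equation}\label{eq:JF}
J_F(\mu;\zeta,\pi):=\E\sum_{t=1}^Tc_F(\widetilde u_t,v_t;\zeta)
=T\bigl(D\|m\|^2+q\|z-\zeta/k\|^2+a^2\sigma_v^2\bigr).
\end{equation}
For $\eta_T\ge0$, the set $\BR^{\eta_T}(\zeta,\pi,C_T)$ of \emph{approximate best responses} consists of the feasible policies whose cost is within $\eta_T$ of the infimum over feasible policies. It is nonempty when $\eta_T>0$. An infimum over the empty set is $+\infty$.

Put $u_t:=av_t+kz_t$. The noise in $\widetilde u_t$ adds $3a^2\sigma_v^2$ per round both to the leader's expected cost and to her full-information benchmark, so her regret is
\[
R_T^L(\zeta,\pi,\mu)=\E\sum_{t=1}^T\bigl(c_L(u_t,v_t;\zeta)-c_L^\star(\zeta)\bigr).
\]
The following comparison is Lemma~1 of \citet{gbb2026}. We reprove it in Appendix~\ref{app:lemma} without computing the underlying matrix.

\begin{lemma}\label{lem:regret}
There are constants $0<\lambda\le\Lambda$, depending only on $\beta$, such that
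\[
\lambda T\bigl(\|e\|^2+\|m\|^2\bigr)\le R_T^L\le\Lambda T\bigl(\|e\|^2+\|m\|^2\bigr).
\]
\end{lemma}

\section{Characterization of Leader Performance}\label{sec:performance}

Write $M_T:=\min\{C_T,T\}$. Constants, including those implicit in $\lesssim$ and $\gtrsim$, depend only on $\beta$, $\sigma_v$, and $\Zb$, and in Theorem~\ref{thm:upper} also on the constant in its hypothesis. The next two statements are Theorems~2 and~3 of \citet{gbb2026}.

\begin{theorem}\label{thm:lower}
There is a constant $\gamma>0$ such that, for all $T\ge2$, $C_T\ge0$, $\eta_T\le\gamma\sqrt{TM_T}$, and $\pi\in\mathcal S^\pi$,
\[
\sup_{\zeta\in\mathcal Z}\ \inf_{\mu\in\BR^{\eta_T}(\zeta,\pi,C_T)}R_T^L(\zeta,\pi,\mu)\gtrsim\max\{\log T,M_T\}.
\]
The lower bound of order $\log T$ holds without any restriction on $\eta_T$.
\end{theorem}

For the budget term, take a type whose preferred estimate lies a distance $g$ above him, and a second type a small distance $\delta$ above him. If the leader estimates both accurately, the first can shorten his distance to the preferred estimate from about $g$ to about $g-\delta$ by copying the second. Per round, this gains order $\delta$ and costs order $\delta^2$. The budget allows $\delta$ of order $\sqrt{M_T/T}$.

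For the logarithmic term, imagine a follower who always plays $(A+B)z_t$, the myopic action of the type that the leader currently believes him to have. The resulting observations do not involve $\zeta$. Hence there is a type that the estimates track to accuracy $T^{-1/2}$ with probability only $O(T^{-1/2})$. A real follower of that type departs from the imaginary one by $m_t-Ae_t$, so the expected log-likelihood ratio between the two is controlled by the regret. Jensen's inequality combines these facts into the bound
\begin{equation}\label{eq:log}
\E\sum_{t=1}^T\Bigl[\frac{e_t^2}{\Zb^2}+\frac{(m_t-Ae_t)^2}{2\sigma_v^2}\Bigr]\ge\frac12\log T,
\end{equation}
valid for that type under every feasible policy. Any signaling through manipulation is paid for in the second summand.

The lower bound is attained by the averaging policy $\pi^{\mathrm A}$ of \citet{gbb2026}, in which $z_t$ is the point of $\mathcal Z$ nearest to
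\[
w_t:=\frac1{At}\sum_{s=1}^{t-1}(Y_s-Bz_s).
\]

\begin{theorem}\label{thm:upper}
For all $T\ge2$, $C_T\ge0$, and $\eta_T\lesssim T$,
\[
\sup_{\zeta\in\mathcal Z}\ \sup_{\mu\in\BR^{\eta_T}(\zeta,\pi^{\mathrm A},C_T)}R_T^L(\zeta,\pi^{\mathrm A},\mu)\lesssim\max\{\log T,M_T\}.
\]
\end{theorem}

The proof follows the quantity $t\,\E(w_t-\zeta)^2$ from one round to the next. A single recursion accounts for the initial error, the manipulation, and the noise.

\section{Can the Rationality Tolerance Be Enlarged?}\label{sec:tolerance}

\citet{gbb2026} write the hypothesis of Theorem~\ref{thm:lower} as $\eta_T\lesssim\sqrt{TM_T}$, and their proof fixes a particular constant. Our $\gamma$ is larger than theirs, as we check at the end of Appendix~\ref{app:budget}. The next observation, which the main proofs do not use, shows that the hypothesis cannot be read as allowing every constant.

\begin{proposition}\label{prop:tolerance}
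There is a constant $\Gamma$ such that, if $C_T\ge\log T$ and $\eta_T\ge\Gamma\sqrt{TM_T}$, then
\[
\sup_{\zeta\in\mathcal Z}\ \inf_{\mu\in\BR^{\eta_T}(\zeta,\pi^{\mathrm A},C_T)}R_T^L(\zeta,\pi^{\mathrm A},\mu)\lesssim\log T .
\]
\end{proposition}

The tolerance in Theorem~\ref{thm:lower} is therefore optimal up to a constant factor whenever $M_T/\log T\to\infty$.

\section{Conclusion}

We have recovered the minimax rate of \citet{gbb2026} using only the triangle, Jensen, and Cauchy--Schwarz inequalities and a Gaussian integral. In particular, the information carried by manipulation needs no separate analysis, since it enters the likelihood ratio as a square that the regret already controls.

\appendix

\section{Derivation of \eqref{eq:stage} and \eqref{eq:JF}}\label{app:follower}

Put $r:=\zeta-kz$, so that $v-Ar=m$. Since $1+a=1/\beta$,
\[
c_F(av+kz,v;\zeta)=(r-v/\beta)^2+v^2=D(v-Ar)^2+r^2/D,
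\]
which is \eqref{eq:stage}. Replacing $u_t$ by $\widetilde u_t=u_t+a\sigma_v\varepsilon_t$ adds $a^2\sigma_v^2$ to the expected cost, because $\varepsilon_t$ is centered and independent of $(u_t,v_t)$. Summing over $t$ gives \eqref{eq:JF}.

\section{Proof of Lemma~\ref{lem:regret}}\label{app:lemma}

The definitions give $(A+B)\zeta=v^\star$ and $av^\star+k\zeta=u^\star$. Hence
\[
v_t-v^\star=Be_t+m_t,\qquad u_t-u^\star=a(v_t-v^\star)+ke_t .
\]
This linear change of variables is invertible because $k\ne0$. The excess cost $c_L-c_L^\star$ is a positive definite quadratic form in $(u_t-u^\star,v_t-v^\star)$, and hence also in $(e_t,m_t)$, with coefficients depending only on $\beta$. Let $\lambda$ and $\Lambda$ be the eigenvalues of the latter form, sum over $t$, and take expectations. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Fix $\pi\in\mathcal S^\pi$. For each of the two terms, we find a type all of whose approximate best responses cause regret of at least that order.

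\subsection{Proving the $\Omega(M_T)$ lower bound}\label{app:budget}

We may assume $M_T>0$. Since $k\ne1$, we can choose $\zeta_0\in\{\pm\Zb/2\}$ with $g:=\zeta_0/k-\zeta_0>0$. Set
\[
K:=D\Bigl(A+\frac1{16}\Bigr)^2,\qquad
c:=\min\Bigl\{\frac{\Zb}2,\ g,\ \frac1{\sqrt K},\ \frac{qg}{4K}\Bigr\},\qquad
\gamma:=\frac{qgc}2,\qquad
\delta:=c\sqrt{\frac{M_T}T}.
\]
Then $0<\delta\le c$, the type $\zeta_1:=\zeta_0+\delta$ lies in $\mathcal Z$, and $\eta_T/T\le qg\delta/2$.

Suppose that both types $\zeta_i$ have approximate best responses $\mu^i$ with regret at most $\lambda T(\delta/16)^2$. By Lemma~\ref{lem:regret}, their trajectories satisfy $\|e^i\|,\|m^i\|\le\delta/16$. Let type $\zeta_0$ switch to the policy
\[
\widehat m_t:=\mu^1_t(\zeta_1,z_{1:t},v_{1:t-1})+A\delta .
\]
After every history he takes the action that type $\zeta_1$ would take. He therefore generates the estimates $\zeta_1+e^1$, using the manipulation $m^1+A\delta$. This is feasible, since $D\|m^1+A\delta\|^2\le K\delta^2\le C_T/T$. By the triangle inequality, the distance $\|z-\zeta_0/k\|$ is at least $g-\delta/16$ before the switch and at most $g-\delta+\delta/16$ after it. So, by \eqref{eq:JF}, the switch lowers $J_F/T$ by at least
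\[
q\Bigl(g-\frac{\delta}{16}\Bigr)^2-q\Bigl(g-\frac{15\delta}{16}\Bigr)^2-K\delta^2
=\frac78\,q\delta(2g-\delta)-K\delta^2
\ge\Bigl(\frac78-\frac14\Bigr)qg\delta
>\frac{\eta_T}T .
\]
This contradicts the choice of $\mu^0$. Hence, for one of the two types, every approximate best response has regret greater than $\lambda T(\delta/16)^2=\lambda c^2M_T/256$. \qed

\medskip
We kept the fraction $1/16$ from \citet{gbb2026} so that the constants can be compared. Their tolerance constant is $\frac38qgc_0$, where $c_0=\min\{\Zb/4,\,g/4,\,1/\sqrt K,\,qg/(4K)\}\le c$. It is thus smaller than $\gamma$.

\subsection{Proving the $\Omega(\log T)$ lower bound}

For an observation sequence $y\in\R^T$, the policy $\pi$ makes each $z_t$ a function of $y_{1:t-1}$ alone. Let $\varphi$ be the $\mathcal N(0,\sigma_v^2)$ density, and define
\[
F_\zeta(y):=\exp\Bigl(-\frac1{\Zb^2}\sum_{t=1}^T(z_t-\zeta)^2\Bigr)\ \prod_{t=1}^T\varphi\bigl(y_t-(A+B)z_t\bigr).
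\]
For fixed $y$, we have $\sum_t(z_t-\zeta)^2\ge T(\bar z-\zeta)^2$, where $\bar z$ is the mean of the $z_t$. As $\int_\R\exp(-x^2)\,dx<2$, the integral of the exponential factor over $\zeta$ is at most $2\Zb/\sqrt T$. The product does not involve $\zeta$, and integrating it in the order $y_T,\dots,y_1$ gives $1$. Since $\mathcal Z$ has length $2\Zb$, Tonelli's theorem yields a type $\zeta\in\mathcal Z$ with
\[
\int_{\R^T}F_\zeta(y)\,dy\le\frac1{\sqrt T}.
\]

Let this type use any feasible policy $\mu$. Then $v_t$ is also a function of $y_{1:t-1}$, so $Y$ has the positive density $p(y)=\prod_t\varphi(y_t-v_t)$, and the last integral equals $\E[F_\zeta(Y)/p(Y)]$. We have $Y_t-v_t=\sigma_v\varepsilon_t$ and $Y_t-(A+B)z_t=m_t-Ae_t+\sigma_v\varepsilon_t$, so Jensen's inequality gives
\[
\frac12\log T
\le-\log\E\,\frac{F_\zeta(Y)}{p(Y)}
\le\E\log\frac{p(Y)}{F_\zeta(Y)}
=\E\sum_{t=1}^T\Bigl[\frac{e_t^2}{\Zb^2}
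+\frac{(m_t-Ae_t+\sigma_v\varepsilon_t)^2-(\sigma_v\varepsilon_t)^2}{2\sigma_v^2}\Bigr].
\]
The cross terms have mean zero, because $m_t-Ae_t$ is square integrable and independent of $\varepsilon_t$. This proves \eqref{eq:log}. Finally, $(m_t-Ae_t)^2\le2(e_t^2+m_t^2)$, so Lemma~\ref{lem:regret} gives
\[
R_T^L(\zeta,\pi,\mu)\ge\frac{\lambda\log T}{2\bigl(\Zb^{-2}+\sigma_v^{-2}\bigr)}
\]
for every feasible $\mu$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Fix $\zeta\in\mathcal Z$ and a feasible $\mu$, and put $h_t:=w_t-\zeta$ for $1\le t\le T+1$. Projection onto $\mathcal Z$ gives $|e_t|\le|h_t|$, and the definition of $w_t$ gives
\[
h_1=-\zeta,\qquad (t+1)h_{t+1}=th_t+(m_t+\sigma_v\varepsilon_t)/A .
\]
By Cauchy--Schwarz, $\frac{(x+y)^2}{t+1}\le\frac{x^2}{t+1/2}+2y^2$. Also $\frac{t^2}{t+1/2}\le t-\frac13$ for $t\ge1$. Since $\varepsilon_t$ is independent of $(h_t,m_t)$, it follows that
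\[
(t+1)\,\E h_{t+1}^2
=\frac{\E(th_t+m_t/A)^2+\sigma_v^2/A^2}{t+1}
\le t\,\E h_t^2-\frac13\E h_t^2+\frac{2\,\E m_t^2}{A^2}+\frac{\sigma_v^2}{A^2(t+1)} .
\]
Summing over $t=1,\dots,T$ and telescoping, we obtain
\begin{equation}\label{eq:error}
T\|e\|^2\le3\Zb^2+\frac6{A^2}\,T\|m\|^2+\frac{3\sigma_v^2}{A^2}\log(T+1).
\end{equation}
If $\mu$ is an approximate best response, comparing it with zero manipulation in \eqref{eq:JF} gives
\[
DT\|m\|^2\le q\Zb^2(1+1/|k|)^2\,T+\eta_T\lesssim T .
\]
Together with the budget, this shows that $T\|m\|^2\lesssim M_T$. Lemma~\ref{lem:regret} and \eqref{eq:error} now give $R_T^L\lesssim\log T+M_T$. \qed

\section{Proof of Proposition~\ref{prop:tolerance}}

Fix $\zeta\in\mathcal Z$ and put $g:=\zeta/k-\zeta$, which is bounded uniformly in $\zeta$. Under $\pi^{\mathrm A}$, every feasible policy satisfies $\|e\|\lesssim\sqrt{M_T/T}$, by \eqref{eq:error}, the assumption $C_T\ge\log T$, and the bound $\|e\|\le2\Zb$. Consequently
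\[
\bigl|\,\|z-\zeta/k\|^2-g^2\bigr|\le\|e\|\bigl(\|e\|+2|g|\bigr)\lesssim\sqrt{M_T/T}.
\]
The contribution of the tracking term to \eqref{eq:JF} thus varies by at most $\Gamma\sqrt{TM_T}$ over feasible policies, for some constant $\Gamma$. Zero manipulation minimizes the rest of \eqref{eq:JF}, so it is an approximate best response. By \eqref{eq:error} and Lemma~\ref{lem:regret}, its regret is $O(\log T)$. \qed

\end{document}
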